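\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dM}{d^{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{\LARGE\bf On Degree-Independent Delay Margins for Dynamic Average
Consensus:\\ Every Digraph Has a Delay-Tolerant Balanced Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a connected undirected graph, the common fixed delay that Laplacian dynamic
average consensus tolerates is inversely proportional to the maximum degree, up
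to a factor of two. A lower bound of the same form is known for strongly
connected and weight-balanced (SCWB) digraphs. This paper shows that the
corresponding upper bound fails, even when all edge weights are $0$ or $1$. For
every $\eps>0$, every unweighted digraph is an induced subgraph of an unweighted
SCWB digraph whose nonzero Laplacian eigenvalues lie within $1+\eps$ of $5$,
except for one that lies within $\eps$ of $1$. The radius $1+\eps$ cannot be
replaced by a number below $1$. Over such an extension with small $\eps$, the
algorithm with gain $\beta$ tolerates every common fixed delay up to
$1/(5\beta)$ and converges at an asymptotic rate of at least $\beta/4$, whatever
the degrees are. The discrete-time implementation has a similar delay margin. If
real weights are allowed, any prescribed delay can be made admissible. We also
prove that these margins have a cost. An unweighted SCWB digraph on $N$ nodes
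can exceed the inverse-degree law only by a factor $\exp(O(\sqrt{\log N}))$. On
every SCWB digraph, the worst-case transient and tracking errors are exponential
in the product of gain, delay and maximum degree once this product is large.
\end{abstract}

\section{Introduction}
Dynamic average consensus lets a group of agents follow the mean of their
time-varying signals by talking only to their neighbors. It is a building block
of distributed estimation, formation control and optimization~\cite{Tut}. Every
real link is delayed, so a designer needs to know which features of a network
limit the delay that it can bear. The usual answer is the maximum degree. Our
aim is to decide whether this answer is right for directed networks.

For connected undirected graphs it is right. The delay margin $\bar\tau$ of the
Laplacian algorithm with gain $\beta$ is fixed by the largest Laplacian
eigenvalue~\cite{OM}, and so it lies between $\pi/(4\beta\dM)$ and
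$\pi/(2\beta\dM)$, where $\dM$ is the maximum degree. The same eigenvalue
governs several other delay models~\cite{BF,CJD}. Moradian and Kia~\cite{MK}
treated the dynamic algorithm of~\cite{SOM} over strongly connected and
weight-balanced (SCWB) digraphs. They expressed $\bar\tau$ through the Laplacian
spectrum, and proved $\bar\tau\geq1/(2\beta\dM)$ and a discrete-time analog.
They read these inequalities as an inverse relation between delay tolerance and
degree. The inequalities, however, go in one direction only. They leave open
whether an agent of high degree, or any other local structure, forces a small
margin.

In this paper, we show that no local structure does. Any unweighted digraph can
be enlarged, without changing the links among its own agents, to an unweighted
SCWB digraph whose nonzero Laplacian eigenvalues lie in two fixed small disks
(Theorem~\ref{thm:main}). The larger disk may have any radius above $1$, and no
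radius below $1$ is possible (Lemma~\ref{lem:sharp}). Over the enlarged network,
every common fixed delay up to $1/(5\beta)$ is admissible and the asymptotic
rate is at least $\beta/4$ (Theorem~\ref{thm:ct}). This margin is within a
factor of $8$ of the best that any unweighted SCWB digraph has. With real
weights, any prescribed delay can be reached. Theorem~\ref{thm:dt} gives the
discrete-time margin. These results describe what the stability criterion
permits, and they are not a design method. Indeed, we prove that unweighted
examples must have superpolynomially many agents (Theorem~\ref{thm:size}). We
also prove that an admissible delay $\tau\geq270/(\beta\dM)$ always comes with
worst-case errors that are exponential in $\beta\tau\dM$
(Theorem~\ref{thm:price}). Thus the degree limits the performance under delay,
although it does not limit stability.

The closest earlier work is in matrix theory. If $L$ is the Laplacian, then
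$I-L/\dM$ is a nonnegative matrix with spectral radius $1$ and a zero diagonal
entry. Drnov\v{s}ek~\cite{Dr} proved that the spectrum of such an $N\times N$
matrix has diameter at least of order $N^{-1/2}$, which gives
$\beta\bar\tau\dM=O(\sqrt N)$. The infinite-dimensional relative of this
question is the Huijsmans--de Pagter problem on positive operators with spectrum
$\{1\}$; see~\cite{BG} and the recent preprint~\cite{HdP}. We claim nothing on
that problem, and no priority for the fact that the diameter can be small when
the entries are free real numbers. In the unweighted case no link can be made
weak, and the eigenvalues are algebraic integers. In addition, we require exact
balance and prescribe an arbitrary subgraph. To our knowledge the result is new
in this setting. Directed networks whose nonzero eigenvalues all coincide appear
in the study of optimal synchronizability~\cite{NM}, and transients caused by
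the Jordan structure of a Laplacian are examined in~\cite{DEP}.

Our construction borrows several ideas. Controlling a spectrum at the cost of
many extra nodes goes back to Boyle and Handelman~\cite{BH}, and the use of
polynomial matrices to do so over the integers to Kim, Ormes and
Roush~\cite{KOR}. Lemma~\ref{lem:runge} combines a matrix version of Runge's
theorem in the style of Cartan~\cite{Ca} with a rounding device known from
arithmetic power series~\cite{Ha}. Lemma~\ref{lem:close} is a variant of the
overlap calculus for words~\cite{GO}. We prove the versions that we need.

\emph{Notations}: We write $\one$ for the vector of ones, $J=\one\one^\top$, and
$e_i$ for the $i$th coordinate vector. The norm $\|\cdot\|$ is the Euclidean or
the induced norm. Inequalities between matrices are entrywise. Zeros and
eigenvalues are counted with multiplicity. A polynomial matrix is called
\emph{integer} if all its coefficients have integer entries. We set
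$\Pi=I-J/N$ and fix $R\in\mathbb{R}^{N\times(N-1)}$ with $R^\top R=I$ and
$RR^\top=\Pi$.

A \emph{digraph} is given by a finite adjacency matrix $A=[a_{ij}]\geq0$ with
zero diagonal, and $(i,j)$ is an edge when $a_{ij}>0$. It is \emph{unweighted}
if $a_{ij}\in\{0,1\}$. The weight of a walk is the product of its edge weights.
Out-degrees and in-degrees are the row sums and column sums of $A$. The digraph
is \emph{weight-balanced} if they agree at each node $i$; we then call the
common value $d_i$ and set $\dM=\max_id_i$. The Laplacian is
$L=\Diag(A\one)-A$. A weight-balanced digraph is strongly connected if and only
if $\lambda_1=0$ is a simple eigenvalue of $L$. The other eigenvalues
$\lambda_2,\dots,\lambda_N$ then have positive real parts, and $L+L^\top$ is
positive semidefinite. An \emph{extension} of a digraph is a digraph that
contains it as an induced subgraph, with the same weights.

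\section{Problem statement}
Let $N\geq2$ agents communicate over a SCWB digraph with a common fixed delay
$\tau\geq0$. Agent $i$ holds a reference signal $r^i$, which is locally
absolutely continuous on $[0,\infty)$. For a gain $\beta>0$, the algorithm
analyzed in~\cite{MK} is
\begin{equation}\label{eq:ct}
x(t)=z(t)+r(t),\qquad \dot z(t)=-\beta Lx(t-\tau),\qquad \one^\top z(0)=0,
\end{equation}
where all signals vanish at negative times. Its implementation with step size
$\delta>0$ and a delay of $\dd\geq0$ steps is
\begin{equation}\label{eq:dt}
x(k)=z(k)+r(k),\qquad z(k+1)=z(k)-\delta\beta Lx(k-\dd),\qquad \one^\top z(0)=0.
\end{equation}
In both cases $\one^\top z\equiv0$. Hence the tracking error
$x-\frac1N(\one^\top r)\one$ equals $\Pi x$ and has the same norm as
$y=R^\top x$. For~\eqref{eq:ct},
\begin{equation}\label{eq:err}
\dot y(t)=Hy(t-\tau)+R^\top\dot r(t),\qquad H=-\beta R^\top LR .
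\end{equation}
Let $\Phi$ be the fundamental solution of~\eqref{eq:err}, with $\Phi(0)=I$ and
$\Phi(t)=0$ for $t<0$. A delay is \emph{admissible} if the zero-input dynamics
of $y$ is exponentially stable. We use the following known criteria.

\begin{lem}[Admissible delays~\cite{MK,Le}]\label{lem:known}
The delay $\tau$ is admissible for~\eqref{eq:ct} if and only if
\begin{equation}\label{eq:margin}
\tau<\bar\tau=\min_{i\geq2}\frac{\pi/2-|\arg\lambda_i|}{\beta|\lambda_i|}.
\end{equation}
The delay $\dd$ is admissible for~\eqref{eq:dt} if and only if
\begin{equation}\label{eq:oval}
\beta\delta|\lambda_i|<2\sin\Big(\frac{\pi/2-|\arg\lambda_i|}{2\dd+1}\Big),
\qquad i=2,\dots,N.
\end{equation}
\end{lem}

If $\varrho$ is the spectral radius of $L$, then~\eqref{eq:margin} gives
\begin{equation}\label{eq:upper}
\bar\tau\leq\pi/(2\beta\varrho).
\end{equation}
For undirected graphs $\varrho\geq\dM$, because the diagonal entries of a
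symmetric matrix are bounded by its spectral radius. For unweighted SCWB
digraphs the trace gives $\varrho\geq1$, and so $\bar\tau\leq\pi/(2\beta)$. Our
objective is to determine whether $\bar\tau$ must tend to zero as $\dM$ grows,
and what a delay far above $1/(\beta\dM)$ does to the tracking error.

\section{Delay margin and tracking analysis over digraphs of large degree}
We first build the networks. We then apply the construction to~\eqref{eq:ct}
and~\eqref{eq:dt}.

\subsection{Construction of the network}
We decide the final degree of each node at the moment when the node is created.
A \emph{loaded digraph} is a digraph with an integer $m_i$, the \emph{load}, at
each node. Its matrix is $M=\Diag(m_i)-A$, and its eigenvalues are those of $M$.
It is \emph{feasible} if the in-degree and the out-degree of every node are at
most its load. An extension of a loaded digraph keeps the old loads.

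The first lemma is the main step. It moves all the eigenvalues from a large disk
into a disk of radius close to $1$, and creates one eigenvalue near the left end
of the large disk.

\begin{lem}[Contraction of the spectrum]\label{lem:step}
Let $a$ and $p\geq2$ be integers and let $0<\eps\leq1/10$. A loaded digraph
whose eigenvalues satisfy $|\lambda-a|<p$ has a loaded extension with the
following properties.
\begin{itemize}
\item[(a)] One eigenvalue satisfies $|\lambda-(a-p)|<\eps$, and all the others
satisfy $|\lambda-a|<1+\eps$.
\item[(b)] The in-degree and the out-degree of each old node grow by at most
$1$. One new node has load $a-p$ and degrees at most $1$. The other new nodes
have load $a$ and degrees at most $p+1$.
\item[(c)] The extension is unweighted if the given digraph is.
\end{itemize}
\end{lem}

\begin{proof}
Add an isolated node of load $a-p$. Let $M$ be the resulting $n\times n$ matrix
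and put $B=aI-M$. The off-diagonal entries of $B$ are nonnegative, $p$ is a
simple eigenvalue of $B$, and the other eigenvalues have modulus less than $p$.
Put $\bar\sigma=1/(1+\eps)$. Choose $\sigma\in(1/p,\bar\sigma)$ such that $1/p$
is the only zero of $\det(I-wB)$ in $|w|\leq\sigma$. Let $\xi=p+1/2$, and let
$k_0$ be given by Lemma~\ref{lem:paths} of the Appendix for $2n$ terminals,
$\Delta=p+1$ and this $\xi$. The parameters $\ell,k_1,h,\nu,m$ below are fixed
in this order.

\emph{Step 1: a series with positive coefficients.} Put
\[
F(w)=I-wB-w^\ell J .
\]
Since $\sigma<1$, Rouch\'e's theorem gives an $\ell\geq k_0$ for which $\det F$
has exactly one zero $w_0$ in $|w|\leq\sigma$, with $|w_0|<\sigma$ and
$|1/w_0-p|<\eps$. This zero is real because it is unique, and hence it is
positive.

For $w>0$, the matrix $I-F(w)$ has positive off-diagonal entries. By the
Perron--Frobenius theorem, its rightmost eigenvalue $\mu(w)$ is real and simple
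and has positive left and right eigenvectors. The function $\mu$ is continuous,
tends to $0$ as $w\to0$, differs from $1$ on $(0,w_0)$, and satisfies
$\mu(w_0)\geq1$. Therefore $\mu<1$ on $(0,w_0)$ and $\mu(w_0)=1$. In particular,
$F(w)^{-1}=\int_0^\infty\ee^{-tF(w)}\mathrm{d}t\geq0$ on $(0,w_0)$.

The pole of $F^{-1}$ at $w_0$ is simple, so
$G_\infty=\lim_{w\to w_0}(1-w/w_0)F(w)^{-1}$ is nonzero and nonnegative. It
satisfies $F(w_0)G_\infty=G_\infty F(w_0)=0$. It is thus a positive multiple of
the outer product of the two Perron vectors, and all its entries are positive.
Writing $F^{-1}=\sum_kG_kw^k$, we obtain $G_k=w_0^{-k}G_\infty+O(\sigma^{-k})$.
Since $1/\sigma<1/w_0<\xi$, there is a $k_1\geq k_0$ such that
\begin{equation}\label{eq:G}
\tfrac12w_0^{-k}G_\infty\leq G_k\leq\tfrac12\xi^kJ,\qquad k\geq k_1 .
\end{equation}

\emph{Step 2: removal of the unwanted zeros.} The matrix
\[
Z=\Big(\sum\nolimits_{k\geq k_1}G_kw^k\Big)F
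 =I-\Big(\sum\nolimits_{k<k_1}G_kw^k\Big)F
\]
is a polynomial. Fix $h$ so large that the determinant of $\tilde F=F-w^hZ$ has
exactly one zero $w_1$ in $|w|\leq\sigma$, with $|1/w_1-p|<\eps$. Apply
Lemma~\ref{lem:runge} to $\tilde F$, and let $T=T^{(\nu)}$ with
$\nu\geq h+k_1$. For large $\nu$,
\begin{equation}\label{eq:T}
\det T\text{ has exactly one zero }w_2\text{ in }|w|\leq\bar\sigma,
\text{ and }|1/w_2-p|<\eps .
\end{equation}
Define the power series
\[
\Gamma=\sum\nolimits_k\Gamma_kw^k=I-TF^{-1}
=w^h\sum\nolimits_{k\geq k_1}G_kw^k+(\tilde F-T)F^{-1}.
\]
Let $\eta=\max_{|w|\leq\sigma}\|\tilde F-T\|$, which tends to $0$ as
$\nu\to\infty$. The $k$th coefficient of $(\tilde F-T)F^{-1}$ is zero for
$k\leq\nu$. By Cauchy's estimate, its norm is always at most
$\sum_{j\leq k}\eta\sigma^{-j}\|G_{k-j}\|\leq c\,\eta\,w_0^{-k}$, where $c$
depends on neither $k$ nor $\nu$. By~\eqref{eq:G}, we can therefore fix $\nu$ so
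that~\eqref{eq:T} holds and
\begin{equation}\label{eq:Gamma}
\Gamma_k=0\quad(k<h+k_1),\qquad
0\leq\Gamma_k\leq2G_{k-h}\leq\xi^kJ\quad(k\geq h+k_1).
\end{equation}

\emph{Step 3: truncation.} For $m\geq\max\{\deg T,\ell+k_0\}$, put
\[
Q=I-\sum\nolimits_{k\leq m}\Gamma_kw^k,\qquad
Y=QF-T=\Big(\sum\nolimits_{k>m}\Gamma_kw^k\Big)F .
\]
The second expression for $Y$ shows that it starts with $\Gamma_{m+1}w^{m+1}$.
In the first expression, only $-w^\ell QJ$ has terms of order above $m+1$. Hence
\[
Y=\Gamma_{m+1}w^{m+1}+\sum\nolimits_{k=m+2}^{m+\ell}\Gamma_{k-\ell}J\,w^k .
\]
These coefficients are nonnegative, and they are $O(w_0^{-m})$ as $m\to\infty$.
Fix $m$ so large that their entries are at most $\xi^{m+1-\ell}$. Together
with~\eqref{eq:Gamma}, this shows that
\[
C(w)=\begin{bmatrix}w^\ell J&w^\ell I\\ w^{-\ell}Y&I-Q\end{bmatrix}
\]
satisfies the hypotheses of Lemma~\ref{lem:paths}. If the given digraph is
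unweighted, then $F$ is integer with $F(0)=I$. In that case $G_k$, $Z$,
$\tilde F$, $T$, $\Gamma_k$ and $C$ are all integer.

\emph{Step 4: the extension.} Take the digraph that Lemma~\ref{lem:paths} gives
for $C$, and identify its first $n$ terminals with the existing nodes. Give load
$a$ to its other terminals and to its inner nodes. This is an extension, and it
satisfies (b) and (c). Let $M'$ be its matrix and put $B'=aI-M'$. The block of
$B'$ on the inner nodes is nilpotent, because these nodes induce an acyclic
digraph. Taking the Schur complement of that block in $I-wB'$ sums the walks
through inner nodes. Thus
\[
\det(I-wB')=\det\big(I-w\Diag(B,0)-C\big)
=\det\begin{bmatrix}F&-w^\ell I\\-w^{-\ell}Y&Q\end{bmatrix}
=\det(QF-Y)=\det T .
\]
The nonzero eigenvalues of $B'$ are therefore the reciprocals of the zeros of
$\det T$, and~\eqref{eq:T} gives (a).
\end{proof}

Next, we turn loads into true degrees while almost preserving the spectrum.

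\begin{lem}[Balanced completion]\label{lem:close}
Consider a feasible loaded digraph with matrix $M$, and put $B=5I-M$. There is a
polynomial $\psi$ such that, for every large integer $h$, the digraph has a
weight-balanced extension whose Laplacian satisfies
\begin{equation}\label{eq:close}
\det\big(I-w(5I-L)\big)=(1-5w)\det(I-wB)+w^{h+1}\psi(w).
\end{equation}
In this extension, the degree of each old node is its load and the new nodes
have degree at most $5$. The extension is unweighted if the given digraph is.
\end{lem}

\begin{proof}
The vectors $b=M\one$ and $c=M^\top\one$ list the missing out-degrees and
in-degrees. They are nonnegative and have the same sum. Hence we can write
$c=\sum_{t=1}^q\omega_te_{i_t}$ and $b=\sum_{t=1}^q\omega_te_{j_t}$ with
$0<\omega_t\leq1$. In the unweighted case we take all $\omega_t=1$.

Let $P$ be the adjacency matrix of the de Bruijn graph on the words of length
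$h$ over $\{1,\dots,5\}$. An edge of this graph deletes the first letter of a
word and appends a letter. All row and column sums of $P$ are $5$, and $P^h=J$,
so $\det(I-wP)=1-5w$. If $2^{h-1}\geq q$, we can choose distinct words
$u_1,\dots,u_q\in\{3,4\}^{h-1}$. Put $f_t=1u_t$ and $g_t=u_t2$, so that
$(f_t,g_t)$ is an edge. The word $g_t$ does not contain the letter $1$, and
$f_{t'}$ begins with it. Hence there is no walk of length $k<h$ from $g_t$ to
$f_{t'}$, while there are $5^{k-h}$ such walks for each $k\geq h$. If $U$ and
$V$ have the columns $e_{f_t}$ and $e_{g_t}$, respectively, then
\begin{equation}\label{eq:green}
V^\top(I-wP)^{-1}U=\frac{w^h}{1-5w}\,J .
\end{equation}

For each $t$, lower the weight of $(f_t,g_t)$ by $\omega_t$, and add the edges
$(f_t,i_t)$ and $(j_t,g_t)$ with weight $\omega_t$. The added edges are all
distinct. Finally, delete the five loops of the de Bruijn graph, which does not
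change the Laplacian. The result is weight-balanced and has the stated degrees.
The Schur complement of the block $I-wB$ in $I-w(5I-L)$ is $I-wP+wUSV^\top$,
where
\[
S=\Diag(\omega_t)-w\Big[\omega_t\omega_{t'}
\big((I-wB)^{-1}\big)_{i_tj_{t'}}\Big]_{t,t'} .
\]
By~\eqref{eq:green}, its determinant is
\[
(1-5w)\det\Big(I+\frac{w^{h+1}}{1-5w}SJ\Big)=1-5w+w^{h+1}\one^\top S\one .
\]
This proves~\eqref{eq:close} with
$\psi=(\one^\top b)\det(I-wB)-w\,c^\top\operatorname{adj}(I-wB)\,b$.
\end{proof}

Our main theorem follows by iterating Lemma~\ref{lem:step}. Each round moves the
center of the disk to the left and lowers its radius. The loads leave enough
room for the links that later rounds add.

\begin{thm}[Every digraph has a SCWB extension with a fixed spectral region]
\label{thm:main}
Let $\GG_0$ be a digraph whose in-degrees and out-degrees are at most an integer
$d_0\geq3$, and let $0<\eps\leq1/10$. Then $\GG_0$ has a SCWB extension $\GG$
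with $\dM=2d_0-1$ whose Laplacian eigenvalues satisfy
\begin{equation}\label{eq:spec}
\lambda_1=0,\qquad|\lambda_2-1|<\eps,\qquad
|\lambda_i-5|<1+\eps\quad(i\geq3).
\end{equation}
If $\GG_0$ is unweighted, then so is $\GG$.
\end{thm}

\begin{proof}
Give load $2d_0-1$ to each node of $\GG_0$. Apply Lemma~\ref{lem:step} with
$a=2p-3$ for $p=d_0+1,d_0,\dots,4$, in this order. The hypothesis holds in the
first round, because the adjacency matrix of $\GG_0$ has spectral radius at most
$d_0$. After a round with $p\geq5$, the distance of each eigenvalue from the
next center $2p-5$ is less than $\max\{3+\eps,\,p-2+\eps\}<p-1$. So the
hypothesis holds in every round. The last round has $(a,p)=(5,4)$. It leaves one
eigenvalue within $\eps$ of $1$ and all the others within $1+\eps$ of $5$.

We check that the final loaded digraph is feasible. There are $d_0-2$ rounds, so
the nodes of $\GG_0$ end with degrees at most $2d_0-2$. A node created in round
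$p$ takes part in $p-4$ later rounds. If its load is $p-3$, its degrees end at
most $1+(p-4)=p-3$. If its load is $2p-3$, they end at most
$(p+1)+(p-4)=2p-3$.

Now apply Lemma~\ref{lem:close}. As $h\to\infty$, the right side
of~\eqref{eq:close} converges to $(1-5w)\det(I-wB)$ uniformly on
$|w|\leq1/(1+\eps)$. This limit has exactly two zeros in that disk. They are
distinct and interior, and they correspond to $\lambda=0$ and to the eigenvalue
near $1$. By Rouch\'e's theorem, for large $h$ the Laplacian has one eigenvalue
near $0$, one within $\eps$ of $1$, and all the others within $1+\eps$ of $5$.
The first one is $0$, since $L\one=0$. It is simple, so $\GG$ is strongly
connected. The largest load is $2d_0-1\geq5$, and this is $\dM$.
\end{proof}

For unweighted digraphs, the radius in~\eqref{eq:spec} is at its threshold. Any
radius below $1$ forces the degrees to be bounded.

\begin{lem}[Sharpness of the radius]\label{lem:sharp}
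Let $0<\sigma<1$. If an unweighted SCWB digraph has $|\lambda_2-1|\leq1/10$ and
$|\lambda_i-5|\leq\sigma$ for all $i\geq3$, then
$(\dM-5)^2\leq50+\ln25/\ln(1/\sigma)$.
\end{lem}

\begin{proof}
Let $k$ be the number of indices $i\geq3$ with $\lambda_i\neq5$. The product of
the nonzero eigenvalues of the integer matrix $5I-L$ is a nonzero integer, so
$1\leq25\sigma^k$. The off-diagonal entries of this matrix are nonnegative, so
$\sum_i(5-d_i)^2\leq\tr\big((5I-L)^2\big)\leq50+k$.
\end{proof}

\subsection{Continuous-time case}

\begin{thm}[Degree-independent delay margin and rate]\label{thm:ct}
Let $\GG_0$ be any digraph and let $\beta>0$.
\begin{itemize}
\item[(a)] Let $\GG$ be the extension in Theorem~\ref{thm:main} for
$\eps=1/100$, which is unweighted if $\GG_0$ is. Over $\GG$, every
$\tau\in[0,1/(5\beta)]$ is admissible for~\eqref{eq:ct}, and
$\|\Phi(t)\|\leq\kappa\,\ee^{-\beta t/4}$ for a constant $\kappa$ that depends
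on $\GG$ and $\beta\tau$. If $\|\Pi\dot r\|\leq\gamma$ almost everywhere, then
$\limsup_{t\to\infty}\|\Pi x(t)\|\leq4\kappa\gamma/\beta$.
\item[(b)] For every $\tau^*>0$, $\GG_0$ has a weighted SCWB extension over
which every $\tau\in[0,\tau^*]$ is admissible for~\eqref{eq:ct}.
\end{itemize}
\end{thm}

\begin{proof}
(a) A characteristic root of~\eqref{eq:err} solves
$s=-\beta\lambda_i\ee^{-s\tau}$ for some $i\geq2$. It therefore satisfies
\begin{equation}\label{eq:root}
\re s=-\beta|\lambda_i|\,\ee^{-\tau\re s}\cos(\arg\lambda_i-\tau\im s).
\end{equation}
Suppose that $\re s\geq-\beta/4$. Then $\tau|s|\leq|\lambda_i|\ee^{1/20}/5$. For
$i\geq3$ we have $3.99<|\lambda_i|<6.01$ and
$|\arg\lambda_i|<\arcsin(0.202)<0.204$. Hence $\tau|s|<1.264$, and the cosine
in~\eqref{eq:root} exceeds $\cos(1.468)>0.1$. It follows that $\re s<0$, so that
$\ee^{-\tau\re s}\geq1$ and $\re s<-0.39\beta$. This is a contradiction. The
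eigenvalue $\lambda_2$ is real, and for it $\tau|s|<0.22$. The same argument
gives $\re s<-0.9\beta$, again a contradiction.

Thus all roots satisfy $\re s<-\beta/4$. Only finitely many roots lie to the
right of any vertical line, and the bound on $\Phi$ follows~\cite{HV}. The
tracking bound follows from
$y(t)=\Phi(t)y(0)+\int_0^t\Phi(t-\zeta)R^\top\dot r(\zeta)\,\mathrm{d}\zeta$.

(b) Multiply the weights of $\GG_0$ by $\alpha=5\beta\tau^*$, extend the result
as in (a), and divide all the weights by $\alpha$. This gives an extension of
$\GG_0$. The division has the same effect on~\eqref{eq:ct} as replacing $\beta$
by $\beta/\alpha$. So all delays up to $\alpha/(5\beta)=\tau^*$ are admissible.
\end{proof}

Theorem~\ref{thm:ct} bounds neither the number of agents nor $\kappa$. The next
two results show that both must be large, however the network is built.

\begin{thm}[Cost in the number of agents]\label{thm:size}
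Every unweighted SCWB digraph with $N\geq2$ nodes satisfies
\[
\bar\tau\leq\frac{2\pi}{\beta\dM}\,4^{\sqrt{\log_2(4N)}} .
\]
\end{thm}

\begin{proof}
Let $D=\Diag(d_i)$ and expand $L^k=(D-A)^k$ into $2^k$ signed products. A
product with one factor $A$ has trace zero. Up to sign, a product with $m\geq2$
factors $A$ has trace
\[
\sum_{i_1,\dots,i_m}d_{i_1}^{n_1}\cdots d_{i_m}^{n_m}\,
a_{i_1i_2}\cdots a_{i_{m-1}i_m}a_{i_mi_1},\qquad n_1+\dots+n_m=k-m .
\]
Bound the last factor by $1$, and put
$\omega=a_{i_1i_2}\cdots a_{i_{m-1}i_m}/(d_{i_2}\cdots d_{i_{m-1}})$. Each
summand is then at most $\omega$ times a monomial of degree $k-2$ in
$d_{i_1},\dots,d_{i_m}$. By the arithmetic--geometric mean inequality, this
monomial is at most a fixed convex combination of the numbers $d_{i_l}^{k-2}$.
By balance, the sum of $\omega$ over all indices other than $i_l$ is $d_{i_l}$.
The trace is therefore at most $\sum_id_i^{k-1}$ in modulus, and
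\begin{equation}\label{eq:trace}
N\varrho^k\geq\tr(L^k)\geq\sum\nolimits_id_i^{k-1}(d_i-2^k),\qquad k\geq1 .
\end{equation}

Write $d=\dM$. If $d/\varrho<4$, the claim follows from~\eqref{eq:upper}.
Otherwise, take $k\geq1$ with $4^k\leq d/\varrho<4^{k+1}$. Since $\varrho\geq1$,
both $\varrho$ and $2^k$ are at most $d/2^k$. In~\eqref{eq:trace}, a node of
degree $d$ contributes at least $d^k/2$, and every node contributes at least
$-(d/2^k)^k$. Hence $2N(d/2^k)^k\geq d^k/2$, that is, $2^{k^2}\leq4N$. So
$d/\varrho<4^{1+\sqrt{\log_2(4N)}}$, and~\eqref{eq:upper} completes the proof.
\end{proof}

\begin{thm}[Cost in transient and tracking error]\label{thm:price}
Let $\GG$ be any SCWB digraph. Let $\tau$ be an admissible delay with
$\theta=\beta\tau\dM/270\geq1$. Then $\sup_t\|\Phi(t)\|\geq\ee^\theta/5$.
Moreover, for each $\gamma>0$ there are sinusoidal references with
$\|\Pi\dot r\|\leq\gamma$ for which
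\[
\limsup_{t\to\infty}\|\Pi x(t)\|\geq\gamma\tau\,\ee^\theta/5 .
\]
\end{thm}

\begin{proof}
The Laplace transform $\hat\Phi(s)=(sI-H\ee^{-s\tau})^{-1}$ is analytic on
$\re s\geq0$ and vanishes at infinity there. Put
$g=\sup_{\omega\in\mathbb{R}}\|\hat\Phi(\ii\omega)\|$, $X=-\tau H$, and
\[
\mu=\sup_{\re s\geq1}\|(sI+X\ee^{-s})^{-1}\|
   =\frac1\tau\sup_{\re s\geq1}\|\hat\Phi(s/\tau)\| .
\]
The Laplace integral gives $\mu\leq\sup_t\|\Phi(t)\|$, and the maximum principle
gives $\mu\leq g/\tau$. We show that $\mu>0.3\,\ee^\theta$.

Let $|\zeta|\geq9$. The principal branch of the Lambert function gives an $s$
with $s\ee^s=\zeta$ and $|\im s|\leq\pi$~\cite{Co}. The function
$u\mapsto\ee^u\sqrt{u^2+\pi^2}$ is increasing and is less than $9$ at $u=1$, so
$\re s>1$. Hence $\zeta I+X=\ee^s(sI+X\ee^{-s})$ has an inverse of norm at most
$\mu/\ee$. Cauchy's formula on $|\zeta|=9$ now gives
$\|X^k\|\leq9^{k+1}\mu/\ee$ for all $k\geq0$.

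Let $i$ be a node of degree $\dM$, and put $v=R^\top e_i$ and
$f(t)=v^\top\ee^{-tX}v$. Since $X+X^\top$ is positive semidefinite, we have
$|f|\leq1$ and $|f^{(k)}|\leq\|X^k\|$ on $[0,\infty)$. Since $\Pi L\Pi=L$, we
have $f'(0)=-\beta\tau\dM=-270\,\theta$. Put $n=\lfloor\theta\rfloor\geq1$ and
$t_0=n/(9\ee^2)$. On $[0,t_0]$, the function $f$ differs from its Taylor
polynomial of degree $n$ by at most
\[
\frac{9\mu}{\ee}\,\frac{(9t_0)^{n+1}}{(n+1)!}\leq9\mu\,\ee^{-n-2}.
\]
Suppose that the right side is at most $1$, so that the Taylor polynomial is
bounded by $2$ on $[0,t_0]$. Markov's inequality states that a polynomial of
degree at most $n$ that is bounded by $1$ on $[0,t_0]$ has its derivative
bounded by $2n^2/t_0$ there. It gives
$270\,\theta\leq4n^2/t_0=36\ee^2n<267\,n$, which is false. Therefore
$\mu>\ee^{n+2}/9>0.3\,\ee^\theta$, and the first claim follows.

For the second claim, choose $\omega\neq0$ and a complex unit vector $u$ with
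$\|\hat\Phi(\ii\omega)u\|>0.3\,\tau\ee^\theta$. Take
$\dot r=\gamma R\re(u\ee^{\ii\omega t})$. Then $y$ approaches
$\gamma\re(\hat\Phi(\ii\omega)u\,\ee^{\ii\omega t})$, whose peak norm is at
least $\gamma\|\hat\Phi(\ii\omega)u\|/\sqrt2$. Finally, $0.3/\sqrt2>1/5$.
\end{proof}

Theorem~\ref{thm:price} gives the upper bound in terms of the degree that does
hold for SCWB digraphs. If $\tau$ is admissible and $\|\Phi(t)\|\leq\kappa$ for
all $t$, then $\kappa\geq1$ and
\[
\tau\leq\frac{270\ln(5\kappa)}{\beta\dM}.
\]

\subsection{Discrete-time case}
The analysis in~\cite{MK} takes $\delta<1/(\beta\dM)$ and guarantees stability
when $\beta\delta\dM(2\dd+1)<1$. Over the networks of Theorem~\ref{thm:main},
neither the step size nor the delay has to shrink with the degree.

\begin{thm}[Degree-independent step size and delay]\label{thm:dt}
Let $\GG$ be the extension of any digraph given by Theorem~\ref{thm:main} for
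$\eps=1/100$. If $\beta\delta(\dd+1)\leq1/5$, then $\dd$ is admissible
for~\eqref{eq:dt} over $\GG$. In particular, for static references all agents
converge to the exact average over $\GG$.
\end{thm}

\begin{proof}
For $i\geq2$ we have $\pi/2-|\arg\lambda_i|>1.36$ and
$\beta\delta|\lambda_i|<1.21/(\dd+1)$. For $\dd=0$, condition~\eqref{eq:oval}
holds because $2\sin(1.36)>1.9$. For $\dd\geq1$, the concavity of the sine gives
\[
2\sin\Big(\frac{1.36}{2\dd+1}\Big)\geq\frac{6\sin(1.36/3)}{2\dd+1}
>\frac{2.6}{2\dd+1}>\frac{1.21}{\dd+1},
\]
so~\eqref{eq:oval} holds again.
\end{proof}

\section{Numerical example}
The networks of Theorem~\ref{thm:main} are too large to simulate. The following
weighted network on nine agents shows the start of the effect, and it can be
checked by hand. Let $\mathcal{A}=\{2,3,4,5\}$ and $\mathcal{B}=\{6,7,8,9\}$.
Give weight $4$ to all edges from $1$ to $\mathcal{A}$ and from $\mathcal{B}$ to
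$1$. Give weight $1$ to all edges from $\mathcal{A}$ to $\mathcal{B}$, and
weight $2$ to all edges inside $\mathcal{A}$ and inside $\mathcal{B}$. This
digraph is SCWB, with $d_1=16$ and $d_i=10$ for $i\geq2$. Its Laplacian is
$L=12\,\Pi+\frac13uv^\top$, where
\[
u=(4,1,1,1,1,-2,-2,-2,-2)^\top,\qquad v=(4,-2,-2,-2,-2,1,1,1,1)^\top .
\]
The vectors $u$, $v$ and $\one$ are mutually orthogonal, so every nonzero
eigenvalue equals $12<\dM$. Let $\beta=1$.

\emph{Continuous-time case:} By~\eqref{eq:margin},
$\bar\tau=\pi/24\approx0.131$. The degree bound of~\cite{MK} guarantees
$1/32\approx0.031$. No connected undirected graph with $\dM=16$ has a margin
above $\pi/32\approx0.098$.

\emph{Discrete-time case:} Let $\delta=0.05$. Since
$12\,\delta=0.6<2\sin(\pi/10)\approx0.618$, a delay of two steps is admissible.
It is not admissible over any connected undirected graph with $\dM=16$, because
there $\delta\varrho\geq0.8$.

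\section{Conclusions}
For a common fixed delay over SCWB digraphs, we (a) extended every unweighted
digraph to an unweighted network with delay margin above $1/(5\beta)$ and rate
at least $\beta/4$, (b) showed that the radius of the spectral disk behind this
result cannot go below $1$, (c) obtained a discrete-time margin and, with real
weights, arbitrarily large margins, and (d) proved lower bounds on the size of
unweighted examples and on the errors in all examples. A delay margin or a rate
computed from the eigenvalues can therefore be very misleading about how well a
directed network tracks. Two questions remain open. The first is the least
number of agents in Theorem~\ref{thm:main}. The second is the largest constant
that can replace $1/5$ in the unweighted delay margin.

\section*{Appendix: realization and approximation of polynomial matrices}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}
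This appendix proves the two auxiliary results used in Lemma~\ref{lem:step}.

\begin{lem}[Realization with bounded degrees]\label{lem:paths}
Let $n\geq1$ and $\Delta\geq3$ be integers and let $1<\xi<\Delta$. There is a
$k_0\geq2$ with the following property. For every $n\times n$ polynomial matrix
$C(w)=\sum_{k\geq k_0}C_kw^k$ with $0\leq C_k\leq\xi^kJ$, there is a digraph
with $n$ terminals and finitely many inner nodes such that
\begin{itemize}
\item[(a)] no edge joins two terminals, and terminals have in-degree and
out-degree at most $1$;
\item[(b)] the inner nodes induce an acyclic digraph, and have in-degree and
out-degree at most $\Delta$;
\item[(c)] the walks of length $k\geq1$ from terminal $i$ to terminal $j$ whose
intermediate nodes are all inner have total weight $(C_k)_{ij}$.
\end{itemize}
The digraph is unweighted if $C$ is integer.
\end{lem}

\begin{proof}
Use the expansion in base $\Delta$ to write each entry $(C_k)_{ij}$ as a sum of
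powers $\Delta^l$ with $0\leq l\leq k\log_\Delta\xi<k$, plus at most one number
in $(0,1)$. There are at most $\Delta k$ summands. Call each of them an
\emph{item} of length $k$ from $i$ to $j$.

For an item $\Delta^l$, form a block that consists of a source node, $l$ layers
of $\Delta$ nodes, and a sink node. Include all edges from each of these $l+2$
levels to the next. The block has $\Delta^l$ walks from source to sink, each of
length $l+1$. For a fractional item, take $l=0$ and use the item as the weight
of the single edge. All other edges have weight $1$.

For each terminal $i$, number the items that start at $i$ as $t=1,2,\dots$ in
order of nondecreasing length. An item of length $k$ has $t\leq n\Delta k^2$.
Create one tree node for each $t$. Add an edge from the terminal to tree node
$1$, edges from tree node $t$ to tree nodes $2t$ and $2t+1$ when they exist, and
an edge from tree node $t$ to the source of item $t$. In the same way, for each
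terminal $j$ create a tree directed towards $j$, with one node for each item
that ends at $j$.

For an item of length $k$, the walk from $i$ to its sink and the walk from its
node in the second tree to $j$ have a total length of at most
\[
k\log_\Delta\xi+2\log_2(n\Delta k^2)+4 .
\]
Choose $k_0\geq2$ so that this is less than $k$ for all $k\geq k_0$. Join the
sink to that tree node by a directed path, through new nodes if needed, that
brings the total length to exactly $k$. Tree nodes have degrees at most $3$.
Every walk in (c) passes through exactly one block, and (a)--(c) follow.
\end{proof}

\begin{lem}[Removing zeros by a small perturbation]\label{lem:runge}
Let $0<\sigma<\bar\sigma<1$. Let $F$ be a real $n\times n$ polynomial matrix
with $F(0)=I$ whose determinant has exactly one zero $w_1$ in $|w|\leq\sigma$.
For all large $\nu$, there are real polynomial matrices $T^{(\nu)}$ such that
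\begin{itemize}
\item[(a)] $T^{(\nu)}$ and $F$ have the same coefficients up to order $\nu$, and
$T^{(\nu)}\to F$ uniformly on $|w|\leq\sigma$;
\item[(b)] $\det T^{(\nu)}$ has exactly one zero in $|w|\leq\bar\sigma$, and
this zero tends to $w_1$.
\end{itemize}
They can be chosen integer if $F$ is integer.
\end{lem}

\begin{proof}
The zero $w_1$ is real and nonzero. Let $u$ be a real unit vector with
$F(w_1)u=0$, and put $E(w)=I-(w/w_1)uu^\top$. Then $\det E=1-w/w_1$, and
\[
U=FE^{-1}=F+\frac{w}{w_1-w}\,F(w)uu^\top
\]
is a polynomial matrix that is invertible on $|w|\leq\sigma$, with $U(0)=I$. The
function $K=U'U^{-1}$ is analytic on a slightly larger disk. Let $K^{(\nu)}$ be
its Taylor polynomial of degree $\nu-1$, and let $U^{(\nu)}$ solve
\[
\frac{\mathrm{d}}{\mathrm{d}w}U^{(\nu)}=K^{(\nu)}U^{(\nu)},\qquad
U^{(\nu)}(0)=I .
\]
This solution is entire and has real coefficients. It is invertible everywhere,
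by Liouville's formula. Comparing coefficients shows that it agrees with $U$ up
to order $\nu$. Gronwall's inequality along rays shows that $U^{(\nu)}\to U$
uniformly on $|w|\leq\sigma$. Thus $S=U^{(\nu)}E=\sum_kS_kw^k$ has the
properties in (a), and $w_1$ is the only zero of $\det S$ in the plane.

If $F$ is not integer, put $V=I$. If $F$ is integer, then $S_0=I$ and
$S_1,\dots,S_\nu$ are integer. In that case put $V=I+\sum_{k>\nu}V_kw^k$. The
$k$th coefficient of $VS$ is $V_k$ plus terms that involve only $S$ and the
earlier coefficients of $V$. We can therefore choose the $V_k$ one after
another, with entries in $[0,1)$, so that all coefficients of $VS$ are integer.

In both cases $V$ is analytic in $|w|<1$, and
$\|V-I\|\leq n\bar\sigma^{\nu+1}/(1-\bar\sigma)$ on $|w|\leq\bar\sigma$. Hence
$VS$ also has the properties in (a). For large $\nu$, the only zero of
$\det(VS)$ in $|w|\leq\bar\sigma$ is the simple interior zero $w_1$. The Taylor
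polynomials of $VS$ converge to it uniformly on this disk. By Rouch\'e's
theorem, one of them, of order at least $\nu$, is within $1/\nu$ of $VS$ on the
disk and has a determinant with exactly one zero there, within $1/\nu$ of $w_1$.
Take this polynomial as $T^{(\nu)}$.
\end{proof}

\end{document}
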